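# The Reliability of Counter Braids: Layers, Heavy Tails and the Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counter braid stores the sizes of $n$ network flows in a graph of small registers that carry into one another. Lu, Montanari and Prabhakar proved that sparse layered braids reach the entropy for a large class of iid flow sizes, with polynomially small error probability. We determine how far this can be improved.

Let the register capacity be a fixed prime, and let the flow size law be non-increasing with $p(x)=x^{-1-\alpha+o(1)}$. At any rate $r$ above the entropy, the best error probability of sparse layered braids is $\exp(-\Theta(n/\log n))$. Without layering, sparse braids with bounded amortized update cost come arbitrarily close to the error exponent of the best source code. They do so at every rate if $\alpha\le1$, and up to an explicit critical rate if $\alpha>1$. Above that rate no braid does, sparse or dense, and the best exponent grows like $(1+\alpha)r/2$ instead of $\alpha r$. We also show that error-free recovery of large flows costs asymptotically two bits of memory per bit of data, and we characterize the finite-entropy laws that braids can compress. Decoding complexity is not considered.

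## I. Introduction

This paper concerns the limits of counter braids, an architecture for per-flow traffic measurement [1], [2]. We recall the setting and the earlier results that we need, and refer to [2] for the technological motivation.

**Background.** A router that counts the packets of every flow must change its memory at every arrival. Flow sizes are heavy-tailed, so giving each flow a counter wide enough for the largest one is wasteful. An ordinary source code removes the waste, but it need not be easy to update.

**Counter braids.** A braid lets the flows share small registers. A packet increments a few of them, and a register that overflows increments a few others. The main theorem of [1] states that this restricted form of storage loses nothing in rate. Its braids are sparse and arranged in layers. The proof assumes at most power-law tails and decreasing digit entropy, and gives error probability $O(n^{-A})$.

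An unrestricted source code has exponentially small error probability on power-law flows. We ask whether braids can match it, and find two obstacles.

The first is layering. As an informal example, suppose that the flow sizes have $n$ binary digits in total, distributed among the flows in an unknown way. The first $l$ layers of a binary braid see only the $l$ lowest digits of each flow. If $n/2l$ flows have $2l$ digits each, then $n/2$ digits must cross layer $l$. With bounded degrees, each register of that layer passes on a number of $O(l)$ digits. The layer therefore needs order $n/l$ registers, and the braid needs order $n\log n$. We prove a bound of this order on the number of edges, with no assumption on degrees. It forces an error probability of at least $\exp(-O(n/\log n))$ on sparse layered braids, which we show to be attainable. We then remove the obstacle with a sparse braid that is not layered.

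The second obstacle applies to every braid. If two inputs give the same register values, they still do after a large flow common to both is deleted. The deletion makes both inputs more likely. This effect lowers the error exponent exactly when the rate exceeds the entropy of the law proportional to $\sqrt p$.

Later work on counter braids has mostly studied message passing decoders, through density evolution [2], expansion [3] and spatial coupling [4]. We know of no earlier error exponent for them near the entropy, and of no converse for general braids beyond Shannon's. Random coding and expurgated exponents are classical for unrestricted codes [5], linear source codes [6] and lattices [7]. We use the same bounding techniques once a suitable ensemble is available.

Our ensemble borrows the shrink-then-expand shape of linear-size encoders [8], [9], and the idea of hashing by randomizing the output of a good code [10], [11]. In a braid, however, every gate is charged to the rate, the inputs are unbounded, and a packet should affect few gates on average.

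The bound for layered braids rests on Siegel's lemma [13]. It is analogous to Harper's $n\log n$ bound for synchronous circuits [12]. The high-rate converse uses a pigeonhole principle of Berlekamp and Komlós [14], [15]. The factor of two that it produces has a familiar counterpart in nonnegative sparse recovery [16].

## II. Counter Braids: Basic Definitions

Logarithms are in base 2, and $\mathbb N=\{0,1,\dots\}$.

**Definition 1** ([1]). A *counter braid* consists of an integer $q\ge2$ and a directed acyclic graph $G=(I,R,E)$, whose $n$ input nodes $I$ have no parents. Each register in $R$ holds a value in $\{0,\dots,q-1\}$, initially $0$. A packet of flow $i$ increments the children of $i$. A register that reaches $q$ is decreased by $q$ and increments its own children. The *rate* is $|R|\log q/n$. The braid is *layered* if $R$ is partitioned into $R^1,R^2,\dots$ and every edge goes from some $R^{l-1}$ to $R^l$, where $R^0=I$.

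As in the ensemble of [1], parallel edges are allowed. They act, and are counted, with multiplicity.

The final register values $\mathsf F(x)$ depend only on the vector $x\in\mathbb N^n$ of flow sizes. The sizes $X_1,\dots,X_n$ are iid with law $p$ and entropy $H(p)$. We write $\mathrm P_{\rm err}$ for the least error probability in recovering $X$ from $\mathsf F(X)$.

A *sequence* of braids has one member for each large $n$, with $q$ fixed. It is *reliable* if $\mathrm P_{\rm err}\to0$, and *sparse* if $|E|=O(n)$. We call it *light* if it is sparse and every stream of $T$ packets causes $O(T)$ register increments, uniformly in $n$.

For $d\in\mathbb Z^n$, let $d^+$ and $d^-$ be its positive and negative parts, let $\|d\|_0$ be its number of nonzero entries, and put
$$\ell(d)=\sum_i\log(1+|d_i|).$$
Give each node a rational *value*: $z_i=d_i$ for inputs, and $z_j=q^{-1}\sum_{(i,j)\in E}z_i$ for registers. The *kernel* $\Lambda$ is the lattice of vectors $d$ for which all values are integers. The first part of the next lemma is the usual equivalence of sandpile configurations [17].

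**Lemma 1.** *$\mathsf F(x)=\mathsf F(x')$ if and only if $x-x'\in\Lambda$. Further, for every nonzero $d\in\Lambda$,*
$$\mathrm P_{\rm err}\ge\min\Big\{\prod_{i:d_i\ne0}p(d_i^+),\ \prod_{i:d_i\ne0}p(d_i^-)\Big\}.\tag{1}$$

*Proof.* Let $o_j$ count the overflows of register $j$ on input $x$, and set $o_i=x_i$ for inputs. Register $j$ ends at $y_j=\sum_{(i,j)\in E}o_i-qo_j$. Define $o',y'$ likewise for $x'$, and let $w=z-o+o'$, with $z$ computed from $x-x'$. Then $w$ vanishes on the inputs and
$$y_j-y'_j=qw_j-\sum_{(i,j)\in E}w_i.$$
If $y=y'$, induction in topological order gives $w=0$, so $z$ is integral. If $z$ is integral, the same induction and $|y_j-y_j'|<q$ give $w=0$ and $y=y'$.

For (1), fix the flows outside the support of $d$. The two inputs that equal $d^+$ and $d^-$ on the support are stored identically, so one of them is decoded wrongly. ∎

### A. Main results

**Definition 2.** The law $p$ is a *power law of index* $\alpha\in(0,\infty)$ if it is non-increasing on $\mathbb N$ and $p(x)=x^{-1-\alpha+o(1)}$.

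By Lemma 1, translating $p$ does not change $\mathrm P_{\rm err}$. The usual model $\mathbb P\{X_i\ge x\}=x^{-\alpha}$ on $\{1,2,\dots\}$ is therefore covered.

**Theorem 1.** *Let $p$ be a power law.*

*(a) Every sparse sequence of layered braids, of any rate, has $\mathrm P_{\rm err}\ge2^{-Cn/\log n}$ for some $C$ and all large $n$.*

*(b) If $q$ is prime and $r>H(p)$, some sparse sequence of layered braids of rate at most $r$ has $\mathrm P_{\rm err}\le2^{-cn/\log n}$, with $c>0$.*

A layer of $b$-bit counters is the same as $b$ layers of binary registers. Part (a) thus also covers sparse braids of bounded rate whose counter width varies from layer to layer.

The best source code of rate $r>H(p)$ has error exponent (see Lemma 4)
$$\mathsf E_{\rm code}(r)=\sup_{\rho\ge0}g(\rho),\qquad g(\rho)=\rho r-(1+\rho)\log\sum_xp(x)^{1/(1+\rho)}.$$
Let $\mathsf E_{\rm braid}(r)$ be the supremum of $\limsup-\frac1n\log\mathrm P_{\rm err}$ over all sequences of braids of rate at most $r$. Let $\mathsf E_{\rm light}(r)$ be the supremum of the corresponding $\liminf$ over light sequences. Thus $\mathsf E_{\rm light}\le\mathsf E_{\rm braid}\le\mathsf E_{\rm code}$. The constants implicit in "light" may grow as the supremum is approached.

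Write $p_\tau$ for the law proportional to $p^\tau$. The *critical rate* is $r_c=H(p_{1/2})$ if $\alpha>1$, and $r_c=\infty$ if $\alpha\le1$.

**Theorem 2.** *Let $p$ be a power law of index $\alpha$, let $q$ be prime, and let $r>H(p)$.*

*(a) If $r\le r_c$, then $\mathsf E_{\rm light}(r)=\mathsf E_{\rm braid}(r)=\mathsf E_{\rm code}(r)>0$.*

*(b) If $r>r_c$, then $\mathsf E_{\rm braid}(r)<\mathsf E_{\rm code}(r)$.*

*(c) If $\alpha>1$, then $\mathsf E_{\rm braid}(r)\le(1+\alpha)r/2$. Moreover, as $r\to\infty$,*
$$\frac{\mathsf E_{\rm light}(r)}r\to\frac{1+\alpha}2,\qquad\frac{\mathsf E_{\rm code}(r)}r\to\alpha.$$

Both obstacles also appear without a probabilistic model. For $B>0$, let $S_n(B)=\{x\in\mathbb N^n:\ell(x)\le Bn\}$. An element of this set can be indexed with $B+1+\log(1+B)$ bits per flow.

**Theorem 3.** *Fix $B>0$ and $q$. The following hold for large $n$.*

*(a) If $r<2B$, no braid of rate at most $r$ is injective on $S_n(B)$.*

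*(b) If $q$ is prime and $r>2B+2+\log(1+2B)$, some light sequence of rate at most $r$ is injective on $S_n(B)$.*

*(c) A layered braid that is injective on $S_n(B)$ has $\Omega(n\log n)$ edges.*

Finally, we find the exact condition that can replace the two assumptions of [1]. Let $\phi(t)$ be the least error probability in guessing $X_1$ from $X_1\bmod q^t$.

**Theorem 4.** *Let $p$ be any law on $\mathbb N$ with finite entropy.*

*(a) If $q$ is prime and $t\phi(t)\to0$, then for every $r>H(p)$ there is a reliable light sequence of rate at most $r$.*

*(b) If $t\phi(t)\not\to0$, no sequence of braids of bounded rate is reliable.*

Since $\phi(t)\le\mathbb P\{X_1\ge q^t\}$, the condition holds whenever $\mathbb E\log(1+X_1)<\infty$.

It can also fail. Let $X_1=(2^j)!$ with probability $2^{-j}$, for $j\ge1$. All values with $2^j\ge qt$ are multiples of $q^t$, so $\phi(t)\ge1/(2qt)$. This source has two bits of entropy, yet for no $q$ can braids count it at a finite rate.

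## III. The Architecture

In this section $q$ is prime. For a rational $y$, let $\nu(y)$ be the exponent of $q$ in $y$, with $\nu(0)=\infty$. For a vector, let $\nu(d)=\min_i\nu(d_i)$. The achievability parts of Theorems 2–4 follow from the next result.

**Theorem 5.** *Let $0<r'<r$. There are random braids of rate at most $r$, light with deterministic constants, such that for large $n$ and every nonzero $d\in\mathbb Z^n$,*
$$\mathbb P\{d\in\Lambda\}\le q^{\nu(d)}\,2^{-r'n}.\tag{2}$$

The braid has three parts: a trunk, a tree and a main chain. The first two use little memory. Their task is to turn any nonzero $d$ into a linear number of nonzero values, which the main chain then hashes.

### A. The trunk

A *counter of capacity* $q^b$ is a path of $b$ registers, with incoming edges attached to the first and outgoing edges to the last. Its value, that of its last register, is the sum of its parents' values divided by $q^b$.

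For an integer vector $u$, let $\mathrm{wt}(u)$ count the entries not divisible by $q$. A matrix $\mathbb M$ is *$s$-detecting* if $0<\mathrm{wt}(u)\le s$ implies $\mathrm{wt}(\mathbb Mu)>0$.

**Lemma 2.** *For integers $1\le s\le N/2$ there is an $s$-detecting $0$–$1$ matrix with $N$ columns, $O(s\log(N/s))$ rows and $O(\log(N/s))$ ones per column. The constants are absolute.*

*Proof.* There are bipartite graphs of these dimensions, regular of some degree $D$ on the column side, in which every set $S$ of at most $s$ columns has at least $3D|S|/4$ neighbors. This is the standard probabilistic bound for unbalanced expanders; see [18]. For nonempty $S$, some row then meets $S$ exactly once. Take $S$ to be the support of $u\bmod q$. ∎

Fix $\delta\in(0,1)$ and $b\ge1$, and put $Q=q^b$. Let $n_0=n$, let $n_1$ be the power of two in $(\delta n/2,\delta n]$, and set $n_{j+1}=n_j/2$ until the size reaches one.

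By Lemma 2, adding zero rows if needed, there are $n_j\times n_{j-1}$ matrices $\mathbb T_j$ that are $cn_{j-1}$-detecting, for some $c=c(\delta)\in(0,1)$. The columns of $\mathbb T_1$ have at most $k_0=k_0(\delta)$ ones. Those of the other matrices have at most $k$ ones, where $k\ge2$ is an absolute constant.

Level $j$ of the *trunk* consists of $n_j$ counters of capacity $Q$, joined to level $j-1$ by $\mathbb T_j$. Level $0$ is $I$. With $\mathbb T^j=\mathbb T_j\cdots\mathbb T_1$, the values on level $j$ are $\mathbb T^jd/Q^j$.

### B. The tree

For each trunk level $j\ge1$, level $j$ of the *tree* has $n_j$ pairs of counters of capacity $Q$. Each of the $2n_{j+1}=n_j$ counters on tree level $j+1$ feeds both members of its own pair on level $j$. In addition, the $a$-th counter on trunk level $j$ feeds the first member of the $a$-th pair on tree level $j$.

The *taps* are the $n$ inputs and the $2n_1$ counters on tree level $1$.

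**Lemma 3.** *For every $d\ne0$, at least $cn_1$ taps have a value $z$ with $\nu(z)\le\nu(d)$.*

*Proof.* Write $d=q^vd'$ with $v=\nu(d)$. If $\mathrm{wt}(d')>cn$, the inputs suffice. Otherwise there is a level $j\ge1$ with $\mathrm{wt}(\mathbb T^jd')>cn_j$. Indeed, the weight stays positive until this happens, and the last level has size one.

More than $cn_j$ trunk counters on level $j$ have exponent exactly $v-bj$. The pair fed by such a counter has two values whose difference has exponent $v-b(j+1)$. One member of the pair therefore has exponent at most $v-b(j+1)$.

All descendants of that member inherit the bound. The trunk values added on levels $i<j$ have exponent at least $v-bi$, which is strictly larger, and division by $Q$ only lowers exponents. Each such member accounts for $2^{j-1}$ counters on level $1$, giving at least $cn_j2^{j-1}=cn_1$ taps. ∎

### C. The main chain and choice of the parameters

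The *main chain* is a path of $m$ registers numbered $0,\dots,m-1$. Each tap makes $K$ independent uniform draws $(t,\lambda)\in\{0,\dots,m-1\}\times\{0,\dots,q-1\}$. For each draw it sends $\lambda$ edges to register $t$.

Choose $b$ with $Q\ge2(k+1)$. Fix $r''\in(r',r)$ and let $m=\lfloor r''n/\log q\rfloor$. The trunk and tree have at most $6b\delta n$ registers, so the rate is at most $r$ for small $\delta$. The constant $K$ is chosen last.

*Proof of Theorem 5.* All out-degrees are bounded, so the braid is sparse.

Consider a stream of $T$ packets, and let $U$ be the total number of increments entering the counters of the trunk and tree. These counters overflow at most $U/Q$ times, and each has at most $Q/2$ edges to other such counters. Hence $U\le k_0T+U/2$. At most $Kq(T+U)$ increments enter the main chain. Carries within a path at most double the number of increments entering it, so the braid is light.

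Now fix $d\neq0$ and let $v=\nu(d)$. We may assume $v<m$, since (2) is otherwise trivial. We may also assume that all tap values are integers, since otherwise $d\notin\Lambda$. The last register of the main chain has an integer value only if
$$\sum_{\rm draws}\lambda\,q^tz_{\rm tap}\equiv0\pmod{q^m}.\tag{3}$$

Condition on all positions $t$. Call $h\in\{v,\dots,m-1\}$ *covered* if $\nu(q^tz_{\rm tap})=h$ for some draw. Select one such draw for each covered $h$, and fix the multiplicities $\lambda$ of all other draws. Distinct choices of the selected multiplicities give distinct sums modulo $q^m$, as one sees at the smallest $h$ where they differ. If $W$ is the number of uncovered $h$, then (3) has conditional probability at most $q^{v-m+W}$.

By Lemma 3, at least $Kcn_1$ draws belong to taps with $0\le\nu(z_{\rm tap})\le v$. Each covers a point of a given set $S\subseteq\{v,\dots,m-1\}$ with probability $|S|/m$. Therefore
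$$\mathbb E\,q^W=\sum_S(q-1)^{|S|}\,\mathbb P\{\text{no point of }S\text{ is covered}\}\le\big(1+(q-1)e^{-Kcn_1/m}\big)^m.$$
The ratio $n_1/m$ is bounded below. For a large constant $K$, we thus have $q^{-m}\mathbb Eq^W\le2^{-r'n}$. ∎

We shall use (2) in the following form. Let $\mathcal D=\{1,q,\dots,q^m\}$, so that $|\mathcal D|=O(n)$. Since $q^m\ge2^{r'n}$, every nonzero $d$ satisfies
$$\mathbb P\{d\in\Lambda\}\le2^{-r'n}\sum_{D\in\mathcal D}D\;\mathbb I\{d\equiv0\bmod D\}.\tag{4}$$

## IV. Analysis of General Architectures and Proof of Theorem 2

Throughout this section $p$ is a power law of index $\alpha$. A function of one coordinate is extended to vectors by taking products. The sum $\sum_xp(x)^\tau$ converges for $\tau>1/(1+\alpha)$ and diverges for $\tau<1/(1+\alpha)$. In the first range $H(p_\tau)$ is continuous and non-increasing, and
$$g'(\rho)=r-H(p_{1/(1+\rho)}),\qquad0\le\rho<\alpha.\tag{5}$$

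The next two lemmas are proved in Section VII.

**Lemma 4.** *Let $r>H(p)$. The best source code of rate $r$ has error exponent $\mathsf E_{\rm code}(r)$. Further, let $\tau_0\in(\frac1{1+\alpha},1]$ satisfy $H(p_{\tau_0})<r$, and let $\eta>0$. For every large $M$ there are type classes $\mathcal T_n\subseteq\{0,\dots,M\}^n$ such that $|\mathcal T_n|2^{-rn}\to\infty$ and, for large $n$:*

- *$\mathbb P\{X\in\mathcal T_n\}\ge2^{-n(\mathsf E_{\rm code}(r)+\eta)}$;*
- *each value $a\le M$ has frequency at least $2^{-r-1}p(a)^{\tau_0}$ in the type.*

**Lemma 5** (after [14], [15]). *For every $M\ge2$ and $\gamma>0$ there is an $L$ with the following property. For any $s$, among any $L$ distinct vectors in $\{0,\dots,M-1\}^s$ there are two with $|\sum_i\mathrm{sgn}(x_i-x'_i)|\le\gamma s$.*

### A. Up to the critical rate

*Proof of Theorem 2(a).* Fix $\rho\in(0,1]$ such that $f=p^{1/(1+\rho)}$ has finite sum $Z$. The maximum likelihood decoder fails on $x$ only if some $x'\ne x$ has $x-x'\in\Lambda$ and $f(x')\ge f(x)$. Average over the braids of Theorem 5. Using (4), $\min(1,y)\le y^\rho$, and the subadditivity of $y^\rho$, we get
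$$\mathbb E\,\mathrm P_{\rm err}\le2^{-\rho r'n}\sum_{D\in\mathcal D}D^\rho\sum_xf(x)\Big(\sum_{x'\ne x,\ x'\equiv x\bmod D}f(x')\Big)^\rho.$$
Single out a coordinate at which $x'$ differs from $x$, and drop the constraints on the others. The sum over $x$ is then at most $nZ^{(1+\rho)(n-1)}S_D$, where
$$S_D=\sum_{a\in\mathbb N}f(a)\Big(\sum_{a'\ne a,\ a'\equiv a\bmod D}f(a')\Big)^\rho.$$

For $0\le h<D$, put $Z_h=\sum_{a\equiv h}f(a)$. Since $f$ is non-increasing, $Z_h-f(h)\le Z/D$. Treating $a<D$ and $a\ge D$ separately, and using concavity,
$$S_D\le Z(Z/D)^\rho+(Z/D)\sum_hZ_h^\rho\le2Z^{1+\rho}D^{-\rho}.$$
Thus
$$\mathbb E\,\mathrm P_{\rm err}\le2n|\mathcal D|\,2^{-\rho r'n}Z^{(1+\rho)n}.$$
Letting $r'\uparrow r$ gives $\mathsf E_{\rm light}(r)\ge\sup_{0\le\rho\le1}g(\rho)$. This is positive because $g(0)=0$ and $g'(0)>0$.

It remains to see that this supremum equals $\mathsf E_{\rm code}(r)$. For $\rho>\alpha$ we have $g(\rho)=-\infty$, which settles the case $\alpha\le1$. If $\alpha>1$ and $r\le r_c$, then $g$ is non-increasing on $[1,\alpha)$ by (5), and on $[1,\alpha]$ by monotone convergence. ∎

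### B. Above the critical rate

*Proof of Theorem 2(b).* Since $r>H(p_{1/2})$, we can choose $\tau_0<1/2$ in Lemma 4. Because $2\tau_0<1$, there is a value $a\ge1$ such that $\theta=2^{-r-1}p(a)^{\tau_0}$ satisfies
$$\theta^2p(0)\ge8p(a).\tag{6}$$
Now fix $\eta>0$, and take $\mathcal T_n$ from Lemma 4 with $M\ge a$. Notice that $\theta$ does not depend on $\eta$.

Each $x\in\mathcal T_n$ equals $a$ in at least $\theta n$ coordinates. Take any $L=\lceil2/\theta\rceil$ such vectors, and suppose $L_i$ of them equal $a$ at coordinate $i$. By convexity,
$$\sum_iL_i(L_i-1)\ge n\theta L(\theta L-1)\ge n\theta^2L^2/2.$$
So two of the vectors both equal $a$ in at least $\theta^2n/2$ coordinates.

Consider any braid of rate at most $r$. Within each fiber of $\mathsf F$, remove such pairs from $\mathcal T_n$ until fewer than $L$ vectors remain. There are at most $2^{rn}$ fibers, so for large $n$ we obtain at least $|\mathcal T_n|/4$ disjoint pairs.

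Let $u=\lfloor\theta^2n/4\rfloor$. For each pair $x,x'$, and each set $U$ of $u$ coordinates at which both equal $a$, replace the entries in $U$ by zero. The resulting vectors $x^U$ and $x'^U$ still differ by $x-x'\in\Lambda\setminus\{0\}$. At least one of them is decoded wrongly.

Since $x$ is determined by $x^U$ and $U$, each wrongly decoded vector is counted at most $\binom nu$ times. Their number is therefore at least
$$\frac{|\mathcal T_n|}4\binom{\lceil\theta^2n/2\rceil}{u}\Big/\binom nu\ \ge\ \frac{|\mathcal T_n|}4\Big(\frac{\theta^2}4\Big)^u.$$
Each is $(p(0)/p(a))^u$ times as likely as a member of $\mathcal T_n$. By (6),
$$\mathrm P_{\rm err}\ge2^{u-2}\,\mathbb P\{X\in\mathcal T_n\}.$$
Letting $n\to\infty$ and then $\eta\to0$ gives $\mathsf E_{\rm braid}(r)\le\mathsf E_{\rm code}(r)-\theta^2/4$. ∎

### C. High rates

**Lemma 6.** *Fix $r>0$, $\gamma>0$ and an integer $M>2^r$. There is $s=rn/\log M+O(1)$ such that, for large $n$, every braid of rate at most $r$ has a nonzero $d\in\Lambda$ with*
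$$\|d\|_\infty<M,\qquad\|d\|_0\le s,\qquad\|d^+\|_0,\ \|d^-\|_0\le(1+\gamma)s/2.$$

*Proof.* Take $L$ from Lemma 5 and $s=\lceil(rn+\log L)/\log M\rceil$, which is at most $n$ for large $n$. Among the $M^s\ge L2^{rn}$ inputs in $\{0,\dots,M-1\}^s\times\{0\}^{n-s}$, some $L$ are stored identically. Let $d$ be the difference of the two given by Lemma 5. ∎

**Lemma 7.** *Let $f:\mathbb Z\to[0,1]$ be even and non-increasing on $\mathbb N$, with $f(0)=1$ and finite sum $Z$. The braids of Theorem 5 satisfy*
$$\mathbb E\sum_{d\in\Lambda\setminus\{0\}}f(d)\le|\mathcal D|\,2^{-r'n}Z^n.$$

*Proof.* Monotonicity gives $\sum_{a\ne0}f(Da)\le(Z-1)/D$. Each $D$ in (4) thus contributes at most $2^{-r'n}D[(1+(Z-1)/D)^n-1]$. By the binomial expansion, this is at most $2^{-r'n}Z^n$. ∎

*Proof of Theorem 2(c).* Lemma 6 and (1) give $\mathrm P_{\rm err}\ge p(0)^sp(M)^{(1+\gamma)s/2}$. Hence
$$\mathsf E_{\rm braid}(r)\le\frac r{\log M}\Big(\log\frac1{p(0)}+\frac{1+\gamma}2\log\frac1{p(M)}\Big).$$
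Let $M\to\infty$ and $\gamma\to0$ to obtain $(1+\alpha)r/2$.

For the other direction, put $\beta(a)=\sum_x\sqrt{p(x)p(x+|a|)}$. The Bhattacharyya bound gives $\mathrm P_{\rm err}\le\sum_{d\in\Lambda\setminus\{0\}}\beta(d)$. Fix $1\le\rho<(1+\alpha)/2$ and let $f=\beta^{1/\rho}$. Then
$$\mathrm P_{\rm err}^{1/\rho}\le\sum_{d\in\Lambda\setminus\{0\}}f(d).$$
Since $\beta(a)\le\sqrt{p(|a|)}\sum_x\sqrt{p(x)}$ and $\alpha>1$, the function $f$ has a finite sum $Z$ and meets the conditions of Lemma 7. That lemma gives $\mathsf E_{\rm light}(r)\ge\rho(r-\log Z)$. Let $r\to\infty$, and then $\rho\uparrow(1+\alpha)/2$.

Finally, $g(\rho)-\rho r$ is nonpositive and independent of $r$. It is finite for $\rho<\alpha$ and equals $-\infty$ for $\rho>\alpha$. Thus $\mathsf E_{\rm code}(r)/r\to\alpha$. ∎

## V. Analysis of Layered Architectures and Proof of Theorem 1

### A. A short vector in the kernel

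We use Siegel's lemma in the form of Bombieri and Vaaler [13]. If $\mathbb A$ is an $h\times s$ integer matrix of rank $h$, with $1\le h<s$, then $\mathbb Ad=0$ has a nonzero integer solution with
$$\|d\|_\infty\le\det(\mathbb A\mathbb A^{\sf T})^{1/(2(s-h))}.\tag{7}$$

**Lemma 8.** *A layered braid with $n\ge3$ and $|E|\le(n\log n)/12$ has a nonzero $d\in\Lambda$ with*
$$\ell(d)\le C_q\Big(\frac{|E|}{\log n}+\sqrt n\Big),$$
*where $C_q$ depends only on $q$.*

*Proof.* Let $\mathbb H_j$ be the adjacency matrix from layer $j-1$ to layer $j$, and let $e_j$ be its number of edges. Both are zero beyond the last layer. With $\mathbb H^j=\mathbb H_j\cdots\mathbb H_1$, the values on layer $j$ are $\mathbb H^jd/q^j$. Consequently,
$$\mathbb H^ld=0\quad\Longrightarrow\quad q^ld\in\Lambda.\tag{8}$$

Put $A_l=\sum_{j\le l}(j/l)e_j$. The sum of $A_l$ over all powers of two is at most $2|E|$. Hence some power of two $l\le\sqrt n$ has $A_l\le4|E|/\log n\le n/3$. Fix this $l$, and let $w=\min_{j\le l}e_j$. Then
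$$w(l+1)\le2A_l.\tag{9}$$
In particular, $s=2w+1\le n$.

The first $s$ columns of $\mathbb H^l$ have some rank $h\le w$. If $h=0$, let $d$ be the first unit vector. Otherwise let $\mathbb A$ consist of $h$ independent rows of this submatrix, and take $d$ from (7), padded with zeros. In both cases $\mathbb H^ld=0$.

The absolute values of the $h\times h$ minors of $\mathbb H_j$ sum to at most the number of matchings of size $h$ between the two layers. This number is at most $\binom{e_j}h$. By the Cauchy–Binet formula, first for $\mathbb A\mathbb A^{\sf T}$ and then through the layers,
$$\det(\mathbb A\mathbb A^{\sf T})^{1/2}\le\prod_{j\le l}\binom{e_j}h.$$
For any $y>0$ we have $\binom{e_j}h\le(1+y)^{e_j}y^{-h}$. Taking $y=j/l$ and using (9),
$$\ln\prod_{j\le l}\binom{e_j}h\le A_l+h\ln\frac{l^l}{l!}\le A_l+hl\le3A_l.$$
Since $s-h\ge s/2$, (7) yields $s\ln\|d\|_\infty\le6A_l$. This also holds when $h=0$. Moreover $sl\le4A_l+l$ by (9). Therefore
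$$\ell(q^ld)\le s\,(1+l\log q+\log\|d\|_\infty)=O_q(A_l+l).$$
By (8), $q^ld$ is the required vector. ∎

*Proof of Theorem 1(a).* There is a $C'$ with $p(0)\ge p(x)\ge(1+x)^{-C'}$ for all $x\ge1$. So (1) gives $\mathrm P_{\rm err}\ge2^{-C'\ell(d)}$ for every nonzero $d\in\Lambda$. Apply Lemma 8 with $|E|=O(n)$. ∎

### B. A matching construction

The trunk of Section III is layered. We discard the tree and the main chain, and attach one branch for each scale of flow size.

**Lemma 9.** *Let $q$ be prime, $b\ge1$ and $\eta>0$. There are $c_1,\kappa>0$ and a sparse sequence of layered braids of rate at most $\eta$ with the following property. Put $N=\lfloor\kappa n/\log n\rfloor$. Every nonzero $d\in\Lambda$, with $v=\nu(d)$, satisfies*
$$\|d\|_0>c_1n(2k)^{-1-v/b}\qquad\text{and}\qquad(v+1)\|d\|_0>N.\tag{10}$$

*Proof.* Take a trunk with $\delta$ so small that its rate is at most $\eta/2$, and put $c_1=c\delta/k_0$. Write $d=q^vd'$. We have $\|\mathbb T^id'\|_0\le k_0k^i\|d\|_0$ and $n_i\ge\delta n2^{-i}$. Applying the detecting property level by level gives, for $j\ge1$,
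$$1\le\|d\|_0\le c_1n(2k)^{-j}\quad\Longrightarrow\quad\text{level }j\text{ exists and }\mathrm{wt}(\mathbb T^jd')>0.\tag{11}$$
If the first inequality of (10) fails, use (11) with $j=\lfloor v/b\rfloor+1$. Some value on level $j$ then has exponent $v-bj<0$, so $d\notin\Lambda$.

*The branches.* For each power of two $l\le2N$, let $s=\lfloor2N/l\rfloor$, and let $j$ be the largest integer with $s\le c_1n(2k)^{-j}$. As $n\to\infty$, $j\to\infty$ uniformly in $l$. We may thus assume $n/s\le(4k)^j$. Choose $P=q^a$ with $2^{j/2}\le P<q2^{j/2}$.

We construct a matrix $\mathbb M$ with $n_j$ columns and $O(s)$ rows such that
$$\mathbb M\mathbb T^jd'\not\equiv0\pmod P\quad\text{whenever }\nu(d')=0\text{ and }\|d'\|_0\le s.\tag{12}$$
It has two groups of rows.

The first group is an $\lfloor s/j\rfloor$-detecting matrix from Lemma 2, and is omitted if $s<j$. It has $O(s)$ rows and $O(j)$ ones per column. By (11), it ensures (12) when $\mathrm{wt}(\mathbb T^jd')\le s/j$.

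The second group has $C_1s$ rows with independent entries. Each entry is selected with probability $\min(1,j^2/s)$. Selected entries are uniform on $\{0,\dots,P-1\}$, and the others are zero. Suppose $\mathrm{wt}(\mathbb T^jd')>s/j$. If a row selects a position where $\mathbb T^jd'$ is not divisible by $q$, its product with $\mathbb T^jd'$ is uniform modulo $P$. Each row therefore gives zero modulo $P$ with probability at most $e^{-j}+1/P\le2^{-j/3}$.

There are at most $(enP/s)^s\le(8k)^{js}$ possibilities for $d'\bmod P$. For a large absolute constant $C_1$, a union bound shows that (12) holds with probability above $1/2$. The expected sum of the entries in the second group is at most $C_1j^2n_jP$. By Markov's inequality, we can fix $\mathbb M$ satisfying (12) whose entries sum to $O(nj^22^{-j/2})$.

Attach to trunk level $j$, through $\mathbb M$, one counter of capacity $q^{l+a}$ for each row. The braid remains layered.

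Suppose now that $(v+1)\|d\|_0\le N$, and let $l$ be the least power of two exceeding $v$. Then $l\le2N$ and $\|d\|_0\le s$. If $d\in\Lambda$, the counters of branch $l$ force $q^{l+a}$ to divide $q^v\mathbb M\mathbb T^jd'$. This contradicts (12), and proves the second inequality of (10).

*The cost.* Branch $l$ has $O(s(l+a))$ registers, with an absolute constant. Here $sl\le2N$ and $sa\le s\log(n/s)\le2\sqrt{sn}$. Summing over $l$ gives $O(N\log n+\sqrt{Nn})$ registers. The branches thus have rate at most $\eta/2$ for small $\kappa$. Each $j$ serves $O(1)$ values of $l$, so the matrices $\mathbb M$ contribute $O(n\sum_jj^22^{-j/2})=O(n)$ edges. ∎

*Proof of Theorem 1(b).* Choose $A,\epsilon>0$ with $\mathbb P\{X_1\ge x\}\le Ax^{-\epsilon}$. Let $\eta=(r-H(p))/5$, and take the braid of Lemma 9 with $b$ so large that $q^{\epsilon b/4}\ge2k$. Put
$$\sigma_v=\max\Big\{nq^{-\epsilon v/2},\ \frac N{2(v+1)}\Big\}.$$
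For a large constant $v_0$, call $x$ *tame* if, for every $v\ge v_0$, at most $\sigma_v$ of its entries are $\ge q^v$.

With $t=\lfloor\sigma_v\rfloor+1$, the condition at $v$ fails with probability at most
$$(enAq^{-\epsilon v}/t)^t\le(eAq^{-\epsilon v/2})^t\le q^{-\epsilon vt/4}.$$
Since $vt\ge\max(v,N/4)$, summing over $v$ shows that $X$ is tame except with probability $O(q^{-\epsilon N/32})$.

Let $x\ne x'$ be tame, with $d=x-x'\in\Lambda$ and $v=\nu(d)$. Wherever $d_i\ne0$, one of $x_i,x'_i$ is at least $q^v$. If $v\ge v_0$, this gives $\|d\|_0\le2\sigma_v$, which contradicts (10) when $v_0$ is large. Hence $v<v_0$, and (10) gives
$$\|x-x'\|_0>\zeta n,\qquad\zeta=c_1(2k)^{-1-v_0/b}.$$
A tame input can therefore be recovered from this braid and any estimate that is wrong in at most $\zeta n/2$ coordinates.

To supply the estimate, split the flows into blocks of constant size $w$, ignoring the fewer than $w$ left over. Give each block one counter of capacity $q^h$, where $h=\lceil w(H(p)+3\eta)/\log q\rceil$. The $i$-th flow of a block sends $\lambda_i$ edges to its counter. These counters start in the first layer, so the braid is still layered and sparse.

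Decode each block within the set of vectors that have probability at least $2^{-w(H(p)+\eta)}$ and entries below $2^{\eta w}$. The probability of this set tends to one as $w\to\infty$. If the $\lambda_i$ are independent and uniform on $\{0,\dots,q^h-1\}$, two of its members collide with probability at most $2^{\eta w}q^{-h}$. The mean block error thus tends to zero.

Fix a large $w$, and multiplicities with block error at most $\zeta/4$. The total rate is then at most $r$. Blocks are independent, so the estimate has more than $\zeta n/2$ wrong coordinates with probability $e^{-\Omega(n)}$. Altogether $\mathrm P_{\rm err}=2^{-\Omega(N)}$. ∎

## VI. Proof of Theorems 3 and 4

*Proof of Theorem 3.* Let $f(a)=(1+|a|)^{-1-1/B}$. Its sum is at most $1+B$ over $\mathbb N$, and at most $1+2B$ over $\mathbb Z$. Every $x\in S_n(B)$ has $f(x)\ge2^{-(B+1)n}$. This gives the indexing bound stated before the theorem.

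(a) The vector of Lemma 6 has $\ell(d^\pm)\le(1+\gamma)rn/2+O(1)$. For small $\gamma$, both $d^+$ and $d^-$ lie in $S_n(B)$, and they are stored identically.

(b) The difference $d$ of two members of $S_n(B)$ has $\ell(d)\le2Bn$, and so $f(d)\ge2^{-(2B+2)n}$. Choose $r'$ strictly between $2B+2+\log(1+2B)$ and $r$. By Lemma 7, some braid has $\sum_{d\in\Lambda\setminus\{0\}}f(d)<2^{-(2B+2)n}$. Its kernel contains no such nonzero difference.

(c) If $|E|\le c'n\log n$ for a small $c'=c'(q,B)$, Lemma 8 gives a nonzero $d\in\Lambda$ with $\ell(d)\le Bn$. Again $d^+$ and $d^-$ collide. ∎

*Proof of Theorem 4.* (a) Fix $r'\in(H(p),r)$ and a small $\eta>0$, and put $t=\lceil\eta n\rceil$. Let $V$ contain one most likely value from each residue class modulo $q^t$, and let
$$S=\{x\in V^n:p(x)\ge2^{-n(H(p)+\eta)}\}.$$
Since $n\phi(t)\to0$, the law of large numbers gives $\mathbb P\{X\in S\}\to1$. Distinct members of $S$ have $\nu(x-x')<t$. By Theorem 5, decoding within $S$ has mean error at most
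$$\mathbb P\{X\notin S\}+2^{n(H(p)+\eta)}q^t2^{-r'n}.$$
This tends to zero for small $\eta$.

(b) Suppose $|R|\le Cn$, with $C$ an integer. A path contains at most $Cn$ registers, so $q^{Cn}\mathbb Z^n\subseteq\Lambda$. Thus $\mathsf F(x)$ depends only on $x\bmod q^{Cn}$, and
$$1-\mathrm P_{\rm err}\le(1-\phi(Cn))^n.$$
Reliability forces $n\phi(Cn)\to0$. As $\phi$ is non-increasing, this implies $t\phi(t)\to0$. ∎

## VII. Some Auxiliary Results

*Proof of Lemma 4.* Let $g_M$ be defined like $g$, with the sum restricted to $x\le M$. The functions $g_M$ are continuous and decrease pointwise to $g$. Once $\log(M+1)>r$, they tend to $-\infty$ as $\rho\to\infty$. The sets $\{g_M\ge\mathsf E_{\rm code}(r)+\eta/2\}$ are then compact and nested, with empty intersection. So they are empty for large $M$.

Consider the law proportional to $p^\tau$ on $\{0,\dots,M\}$. For large $M$, its entropy exceeds $r$ at $\tau=0$ and is below $r$ at $\tau=\tau_0$. Let $\mu$ be this law at a point $\tau\in(0,\tau_0)$ where the entropy equals $r$. Direct calculation gives
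$$D_{\rm KL}(\mu\|p)=g_M(1/\tau-1)<\mathsf E_{\rm code}(r)+\eta/2.$$
The largest mass $\mu(0)$ is at least $2^{-r}$, so $\mu(a)\ge2^{-r}p(a)^{\tau_0}$ for all $a\le M$.

Mix $\mu$ with a small amount of the uniform law on $\{0,\dots,M\}$, which raises its entropy above $r$. Take types converging to the mixture. The standard estimates for type classes [19] give all the stated properties of $\mathcal T_n$.

A code of rate $r$ fails on all but a vanishing fraction of $\mathcal T_n$. Taking $\tau_0=1$ shows that its exponent is at most $\mathsf E_{\rm code}(r)$. Conversely, keep the $\lfloor2^{rn}\rfloor$ most likely vectors. If $f=p^{1/(1+\rho)}$ has finite sum $Z$, every discarded $x$ satisfies $f(x)\le2^{-rn}Z^n$. Summing $p(x)=f(x)^{1+\rho}$ over these vectors gives error at most $2^{-ng(\rho)}$. ∎

*Proof of Lemma 5.* Put $\omega(x,x')=\frac1s\sum_i\mathrm{sgn}(x_i-x_i')$. Let $h=\lceil4M^2/\gamma^2\rceil$ and $L=2^{2^h}$. Suppose that $|\omega|>\gamma$ for all pairs. The signs define a tournament, which has a transitive subtournament on $2^h$ vertices. We may thus list $x^1,\dots,x^{2^h}$ so that $\omega(x^b,x^a)>\gamma$ whenever $a<b$.

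Represent $x$ by the unit vector in $\mathbb R^{sM}$ with entries $s^{-1/2}\mathbb I\{x_i=y\}$. Then $\omega$ extends to a skew-symmetric bilinear form of norm at most $M$. Take a dyadic interval of the list, and let $\psi,\psi'$ be the averages of these vectors over its first and second halves. We have
$$\gamma<\omega(\psi',\psi)=\omega(\psi'-\psi,\psi)\le M\|\psi'-\psi\|_2.$$
By the parallelogram identity,
$$\frac{\|\psi\|_2^2+\|\psi'\|_2^2}2-\Big\|\frac{\psi+\psi'}2\Big\|_2^2>\frac{\gamma^2}{4M^2}.$$
The mean squared norm of the interval averages therefore rises by more than $1/h$ at each of the $h$ subdivisions. This is impossible, since it always lies in $[0,1]$. ∎
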